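# SHARP CONVERGENCE CONDITIONS FOR THE SMOOTHING LEVENBERG-MARQUARDT METHOD FOR ABSOLUTE VALUE EQUATION ASSOCIATED WITH SECOND-ORDER CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the smoothing parameter may be driven to zero in the Levenberg-Marquardt method with Armijo line search that Miao, Yao, Yang and Chen proposed for the second-order cone equation $Ax-|x|=b$. Requiring convergence for all right-hand sides, starting data and backtracking factors, we obtain two sharp answers. First, any speed is allowed if the smallest singular value of $A$ exceeds an explicit function of the Armijo constant, which ranges from $\sqrt2$ to $3$ and cannot be lowered. Second, a prescribed sequence decreasing to zero works for all $A$ with singular values above $1$ if and only if it is not summable. Moreover, for every choice of line search parameters, the original method with small initial smoothing converges to a non-solution from an open set of starting points on some equation with singular values above $1$. This contradicts its published convergence theorem, and we give a correction.

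2020 *Mathematics Subject Classification.* Primary: 65K10, 65H10; Secondary: 90C33.

*Key words and phrases.* Second-order cone, absolute value equations, Levenberg-Marquardt algorithm, Armijo line search, smoothing parameter.

## 1. Introduction

This paper concerns the absolute value equation
$$Ax-|x|=b,\tag{1}$$
where $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. With the componentwise absolute value, (1) is the standard AVE, which is closely tied to linear complementarity problems [9, 12]. With the absolute value of the second-order cone, it is called the SOCAVE [5]. Throughout, $s$ denotes the smallest singular value of $A$. If $s>1$, both versions have a unique solution $x^*$.

Newton-type methods for (1) fall into two groups. The first works on the nonsmooth equation itself. For the standard AVE, Mangasarian [8] proved global convergence of the generalized Newton method for $s>4$, and Bello Cruz, Ferreira and Prudente [2] lowered this to $s>3$. The second group replaces $|x|$ by a smooth function depending on a parameter $\rho>0$. The smoothing Newton method of [10] covers all $s>1$, and it does not let $\rho$ vanish before the residual does.

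The Levenberg-Marquardt method was applied to the standard AVE in [6], and Miao, Yao, Yang and Chen [11] gave a smoothing version for the SOCAVE. Their algorithm has an unusual feature: after a line search, $\rho$ is multiplied by the step size. A short step therefore makes the next problem less smooth. This raises the question studied here: *how fast may the smoothing be removed?*

Fix the Armijo constant $\sigma\in(0,\frac12)$ and all other parameters except the backtracking factor $\beta$. We call a rule for choosing $\rho_0\ge\rho_1\ge\cdots>0$ *safe* for $A$ if the iterates converge to $x^*$ for all $b$, all starting data and all $\beta\in(0,1)$. Put
$$s^*(\sigma)=\begin{cases}\sqrt{\dfrac{2-2\sigma}{1-2\sigma}}&\text{if } 0<\sigma\le\frac13,\\[3mm] \dfrac{1+\sigma}{1-\sigma}&\text{if } \frac13\le\sigma<\frac12.\end{cases}\tag{2}$$
For every $n\ge2$, we prove the following.

- If $s>s^*(\sigma)$, every rule with $\rho_k\to0$ is safe, including that of [11]. For each $s\in(1,s^*(\sigma))$, the rule of [11] is unsafe for some $A$. The counterexample uses small $\beta$ and special starting points.
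- A prescribed sequence $\rho_k\downarrow0$ is safe for all $A$ with $s>1$ if and only if $\sum\rho_k=\infty$. The counterexample uses $\beta$ close to $1$.
- For every $\beta$ and every $s$ with $1<s^2<2/((1-\sigma)(1+\beta))$, there is an equation on which the method of [11], with small $\rho_0$, converges to a non-solution from an open set of starting points.

The last statement disproves [11, Theorem 3.2], which asserts convergence whenever $s>1$. The proof given there applies a result for a fixed smooth merit function, whereas the merit function changes with $k$ and has a nonsmooth limit.

The zigzag behind two of our examples is known for the gradient method. It goes back to Wolfe [14], and the closest work is that of Asl and Overton [1], who analyze Armijo-Wolfe steps on $a|x_1|+\sum_{i\ge2}x_i$. Our Lemma 4.2 is an analogue of their Lemma 4. Nonsummability is a familiar hypothesis in first-order variable smoothing, and Tao [13] shows that it cannot be dropped for a splitting method. The new points here are the exact threshold (2), which rests on an inequality valid for every Levenberg-Marquardt parameter, and the failure of *every* summable sequence, even though each line search starts from the unit step.

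As for notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $I$ is the identity matrix, and iterates carry superscripts. Section 2 collects properties of the smoothing function. Section 3 states the algorithm and proves the convergence results. Section 4 shows that they are sharp.

## 2. Preliminaries

For $n\ge2$, the second-order cone is $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$. Every $x$ has a spectral decomposition $x=\lambda_1u_x^{(1)}+\lambda_2u_x^{(2)}$ with
$$\lambda_i=\lambda_i(x)=x_1+(-1)^i\|x_2\|,\qquad u_x^{(i)}=\tfrac12\Big(1,\,(-1)^i\frac{x_2}{\|x_2\|}\Big).$$
If $x_2=0$, any unit vector replaces $x_2/\|x_2\|$. The vectors $u_x^{(i)}$ are orthogonal and have norm $1/\sqrt2$.

Following [11], fix $p>1$. For $\rho\ge0$, define
$$\phi_\rho(t)=(\rho^p+|t|^p)^{1/p},\qquad \Phi_\rho(x)=\phi_\rho(\lambda_1)u_x^{(1)}+\phi_\rho(\lambda_2)u_x^{(2)},$$
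$$H_\rho(x)=Ax-\Phi_\rho(x)-b,\qquad \Psi_\rho(x)=\tfrac12\|H_\rho(x)\|^2 .$$
Then $|x|=\Phi_0(x)$, and the SOCAVE reads $H_0(x)=0$. For $\rho>0$, the function $\phi_\rho$ is even, convex and continuously differentiable, with $|\phi_\rho'|<1$. Convexity gives
$$\phi'_\rho(t)\ge\frac{\phi_\rho(t)-\phi_\rho(0)}t\ge1-\frac\rho t\qquad(t>0).\tag{3}$$

By [3], $\Phi_\rho$ is continuously differentiable for $\rho>0$. Its Jacobian is $\phi_\rho'(x_1)I$ if $x_2=0$, and otherwise
$$\Phi_\rho'(x)=\phi_\rho'(\lambda_1)P_1+\phi_\rho'(\lambda_2)P_2+\frac{\phi_\rho(\lambda_2)-\phi_\rho(\lambda_1)}{\lambda_2-\lambda_1}(I-P_1-P_2),\tag{4}$$
where $P_i$ is the orthogonal projector onto the line spanned by $u_x^{(i)}$.

**Lemma 2.1.** *Let $\rho>0$ and $\rho'\ge0$. Then*

**(a)** $\|\Phi_\rho'(x)\|\le1$;

**(b)** $\|\Phi_\rho(x)-\Phi_{\rho'}(x)\|\le|\rho-\rho'|$;

**(c)** *$\Phi_\rho'(x)=\Phi_1'(x/\rho)$, and $\Phi_1'$ is uniformly continuous on $\mathbb R^n$.*

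*Proof.* The Jacobian is symmetric, and each of its eigenvalues is a value of $\phi'_\rho$ on $[\lambda_1,\lambda_2]$. This gives (a). Part (b) follows from $|\phi_\rho(t)-\phi_{\rho'}(t)|\le|\rho-\rho'|$. The identity in (c) follows from $\Phi_\rho(x)=\rho\Phi_1(x/\rho)$.

The function $\phi_1'$ has limits at $\pm\infty$, so it is uniformly continuous. Given $\varepsilon>0$, there is thus $\delta>0$ with $\|\Phi_1'(x)-\phi_1'(x_1)I\|\le\varepsilon$ on $\{\|x_2\|\le2\delta\}$. On $\{\|x_2\|\ge\delta\}$, all factors in (4) are bounded and uniformly continuous. Any two points at distance less than $\delta$ lie together in one of these sets, which proves (c). □

By (a) and (b), $|\cdot|$ is nonexpansive. For $s>1$, this gives $\|H_0(x)\|\ge(s-1)\|x-x^*\|$, and hence
$$\|x-x^*\|\le\frac{\|H_\rho(x)\|+\rho}{s-1}.\tag{5}$$

## 3. Levenberg-Marquardt method

We assume $s>1$ from now on. The following is the algorithm of [11], with the update of the smoothing parameter left open.

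**Algorithm 3.1.**

**Step 0:** Choose $x^0\in\mathbb R^n$, $\rho_0>0$, $\beta,q\in(0,1)$, $\gamma\in[1,2]$ and $\sigma\in(0,\frac12)$. Set $k=0$.

**Step 1:** Put $h^k=H_{\rho_k}(x^k)$, $J_k=H'_{\rho_k}(x^k)$, $\mu_k=\|h^k\|^\gamma$ and
$$d^k=-(J_k^TJ_k+\mu_kI)^{-1}J_k^Th^k,\qquad D_k=-(h^k)^TJ_kd^k.\tag{6}$$

**Step 2:** If
$$\|H_{\rho_k}(x^k+d^k)\|\le q\|h^k\|,\tag{7}$$
put $\alpha_k=1$. Otherwise, let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$\Psi_{\rho_k}(x^k+\alpha d^k)\le\Psi_{\rho_k}(x^k)-\sigma\alpha D_k.\tag{8}$$

**Step 3:** Put $x^{k+1}=x^k+\alpha_kd^k$, choose $\rho_{k+1}\in(0,\rho_k]$, increase $k$ by one and return to Step 1.

The rule of [11] is
$$\rho_{k+1}=\begin{cases}\dfrac{\mu_k}{1+\mu_k}\rho_k&\text{if (7) holds},\\[2mm] \alpha_k\rho_k&\text{otherwise}.\end{cases}\tag{9}$$
If $h^k=0$, the original method stops at a zero of $H_{\rho_k}$. We let it continue with $\rho_{k+1}=\rho_k/2$. This case never occurs in our counterexamples.

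We first record some formulas, omitting the index $k$. They hold for any $\mu\ge0$ and any $J=A-V$ with $\|V\|\le1$. With $y=(JJ^T+\mu I)^{-1}h$, we have
$$d=-J^Ty,\qquad h=\mu y-Jd,\qquad D=\|Jd\|^2+\mu\|d\|^2.\tag{10}$$
The singular values of $J$ are at least $s-1$, so
$$\|d\|\le\frac{\|h\|}{s-1},\qquad \|h+Jd\|\le\frac{\mu\|h\|}{(s-1)^2},\qquad D\ge\frac{(s-1)^2\|h\|^2}{(s-1)^2+\mu}.\tag{11}$$
In particular, $D_k>0$ whenever the line search is called, so the search terminates. Finally, put $\tilde J=A-\int_0^1\Phi_\rho'(x+\theta\alpha d)\,d\theta$. Then $H_\rho(x+\alpha d)=h+\alpha\tilde Jd$, and
$$\Psi_\rho(x+\alpha d)-\Psi_\rho(x)=\alpha h^T\tilde Jd+\tfrac12\alpha^2\|\tilde Jd\|^2.\tag{12}$$

**Lemma 3.1.** *For every run of Algorithm 3.1, there is $c_0>0$ such that*
$$\|h^{k+1}\|+\rho_{k+1}\le\|h^k\|+\rho_k-c_0\alpha_k\|h^k\|\quad\text{for all }k.\tag{13}$$
*Consequently, $\|h^k\|$ converges, and its limit is zero if $\sum\alpha_k=\infty$.*

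*Proof.* Lemma 2.1(b) gives $\|h^{k+1}\|+\rho_{k+1}\le\|H_{\rho_k}(x^{k+1})\|+\rho_k$. Both (7) and (8) imply $\|H_{\rho_k}(x^{k+1})\|\le\|h^k\|$. Hence $\|h^k\|+\rho_k$ is nonincreasing and $\mu_k$ is bounded.

By (11), $D_k\ge\kappa\|h^k\|^2$ for some $\kappa>0$. Thus (8) implies $\|H_{\rho_k}(x^{k+1})\|\le(1-\sigma\kappa\alpha_k)\|h^k\|$, and (13) holds with $c_0=\min\{1-q,\sigma\kappa\}$. Since $\rho_k$ converges, so does $\|h^k\|$. Summing (13) gives $\sum\alpha_k\|h^k\|<\infty$, and the last claim follows. □

When $\rho$ is small, $\tilde J$ need not be close to $J$, even for a short step. The next lemma determines how much of the predicted descent survives an arbitrary change of Jacobian. Define
$$\omega(s)=\frac{s^2-2}{2(s^2-1)}\quad(1<s\le2),\qquad \omega(s)=\frac{s-1}{s+1}\quad(s\ge2).$$
This function is continuous and strictly increasing, with $\omega(\sqrt2)=0$ and $\omega(s^*(\sigma))=\sigma$.

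**Lemma 3.2.** *Let $J=A-V$ and $\tilde J=A-\tilde V$, where $\|V\|,\|\tilde V\|\le1$. For $h\in\mathbb R^n$ and $\mu\ge0$, define $d$ and $D$ as in (6). Then*
$$-h^T\tilde Jd\ge\omega(s)D.$$

*Proof.* We first show that, for every $z$,
$$(Jz)^T\tilde Jz\ge\omega(s)\|Jz\|^2.\tag{14}$$
We may scale $z\ne0$ so that $\|Az\|=s$, and then $\|z\|\le1$. Let $g=Jz$ and $L=\|g\|\in(0,s+1]$. From $\|Az-g\|\le1$ we get $2g^TAz\ge L^2+s^2-1$. Therefore
$$\frac{g^T\tilde Jz}{L^2}\ge\frac{g^TAz-L}{L^2}\ge\frac12-\frac1L+\frac{s^2-1}{2L^2}.$$
The right side is a convex quadratic in $1/L$. On $0<L\le s+1$, it is smallest at $L=\min\{s^2-1,s+1\}$, where it equals $\omega(s)$. This proves (14).

The transposes $J^T$ and $\tilde J^T$ satisfy (14) for the same reason. By (10),
$$-h^T\tilde Jd=(Jd)^T\tilde Jd+\mu\,(J^Ty)^T\tilde J^Ty\ge\omega(s)\big(\|Jd\|^2+\mu\|d\|^2\big)=\omega(s)D.\qquad\square$$

**Theorem 3.3.** *Suppose that $s>s^*(\sigma)$. Whatever the choice of $\rho_{k+1}$ in Step 3,*
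$$\alpha_k\ge\min\Big\{1,\ 2\beta\,(\omega(s)-\sigma)\Big(\frac{s-1}{s+1}\Big)^2\Big\}>0\quad\text{for all }k,$$
*and $h^k\to0$. If also $\rho_k\to0$, then $x^k\to x^*$.*

*Proof.* Put $\Gamma=(s+1)/(s-1)$. We have $\|\tilde Jd\|\le(1+1/s)\|Ad\|$ and $\|Jd\|\ge(1-1/s)\|Ad\|$, so $\|\tilde Jd\|^2\le\Gamma^2D$ by (10). Now (12) and Lemma 3.2 give
$$\Psi_\rho(x+\alpha d)-\Psi_\rho(x)\le-\alpha\big(\omega(s)-\tfrac12\alpha\Gamma^2\big)D.$$
Thus (8) holds for all $\alpha\le2(\omega(s)-\sigma)/\Gamma^2$, which yields the bound on $\alpha_k$. The rest follows from Lemma 3.1 and (5). □

**Theorem 3.4.** *Suppose that $s>1$ and $\sum\rho_k=\infty$. Then $h^k\to0$. If also $\rho_k\to0$, then $x^k\to x^*$.*

*Proof.* Assume that $\lim\|h^k\|>0$. By (11), $d^k$ is bounded and $D_k$ stays away from zero for large $k$. By (12), there is a constant $C$ such that, for $\alpha\in(0,1]$,
$$\Psi_{\rho_k}(x^k+\alpha d^k)-\Psi_{\rho_k}(x^k)\le\alpha\big(-D_k+C\|\tilde J-J_k\|+C\alpha\big).$$
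By Lemma 2.1(c) and $\rho_k\le\rho_0$, both $\|\tilde J-J_k\|$ and $\alpha$ tend to zero with $\alpha/\rho_k$, uniformly in $k$. Hence there is $\varepsilon>0$ with $\alpha_k\ge\min\{1,\beta\varepsilon\rho_k\}$ for large $k$. Then $\sum\alpha_k=\infty$, contradicting Lemma 3.1. The last claim follows from (5). □

**Corollary 3.5.** **(a)** *With rule (9), $x^k\to x^*$ whenever $s>s^*(\sigma)$.*

**(b)** *If the second line of (9) is replaced by $\rho_{k+1}=\rho_k$, then $x^k\to x^*$ whenever $s>1$.*

*Proof.* We claim that $\rho_k\to0$ under either rule. Otherwise $\inf\rho_k>0$, and $h^k\to0$ by Theorem 3.4. Then Lemma 2.1(c) and (11) give
$$H_{\rho_k}(x^k+d^k)=h^k+J_kd^k+o(\|d^k\|)=o(\|h^k\|).$$
So for all large $k$, (7) holds and $\rho_{k+1}\le\rho_k/2$, a contradiction.

Part (a) now follows from Theorem 3.3. In (b), $\rho_k\to0$ forces (7) to hold infinitely often. Hence $\sum\alpha_k=\infty$, and Lemma 3.1 and (5) apply. □

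**Remark 1.** **(a)** Corollary 3.5(b) repairs [11, Theorem 3.2]. Reducing $\rho$ only after sufficient progress is a standard device; see [4].

**(b)** The proof of Theorem 3.3 uses only that $\Phi_\rho$ is nonexpansive, $\|A-J_k\|\le1$, and $\mu_k\ge0$ is bounded. It therefore covers the unsmoothed method with generalized Jacobians, including the damped generalized Newton method ($\mu_k=0$).

**(c)** This section carries over to products of $r$ cones, including the orthant. Lemma 2.1(b) then has a factor $\sqrt r$, and $\rho$ becomes $\sqrt r\rho$ in (5) and (13).

## 4. Counterexamples

In this section, $n\ge2$, $p$, $q$, $\gamma$ and $\sigma$ are arbitrary but fixed. All examples belong to one family. Let
$$u=\tfrac1{\sqrt2}(1,-1,0,\dots,0)^T,\qquad w=\tfrac1{\sqrt2}(1,1,0,\dots,0)^T.$$

**Problem.** *Choose $\eta\in(0,1]$, $\zeta=\sqrt{1-\eta^2}$ and $\delta,\xi\in\mathbb R$ with $\delta^2+(\zeta+\xi)^2=s^2>1$. Put $v=-\eta u+\zeta w$, and let $A$ be $s$ times an orthogonal matrix, chosen so that*
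$$A^Tv=\delta u+(\zeta+\xi)w.$$
*For large $R$, consider the SOCAVE with $b=R\,(Aw-w-v)$.*

All singular values of $A$ equal $s$. The point $Rw$ lies on the boundary of $\mathcal K^n$, and $H_0(Rw)=Rv$.

Fix $M\ge1$, and let $\mathcal B$ be the closed ball of radius $M$ about $Rw$. We write $t(x)=\lambda_1(x)$ and $t_k=t(x^k)$. For $x\in\mathcal B$, $\rho\in(0,M]$ and a trial step $\alpha\in(0,1]$, let $d$ be the direction (6), and put
$$t=t(x),\qquad\tau=\phi_\rho'(t),\qquad c=\delta+\eta\tau,\qquad\Delta=\sqrt2R^{1-\gamma}\alpha.$$
The $O$-terms below refer to $R\to\infty$ and are uniform in $x$, $\rho$ and $\alpha$.

**Lemma 4.1.** *For large $R$, the following hold.*

**(a)** *The ball $\mathcal B$ does not contain $x^*$, and the test (7) fails at $x$.*

**(b)** *$\|\alpha d\|\le(s+2)\Delta$, and $t(x'\pm\alpha d)=t(x')\mp c\Delta+O(\Delta/R)$ uniformly for $x'\in\mathcal B$.*

**(c)** *The Armijo test (8) is equivalent to $E(\Delta)+O(1/R)\le0$, where*
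$$E(\Delta)=\eta\,\frac{\phi_\rho(t-c\Delta)-\phi_\rho(t)+\tau c\Delta}{\Delta}-(1-\sigma)(c^2+\xi^2).$$
*The function $E$ is nondecreasing on $(0,\infty)$.*

*Proof.* On the ball of radius $M+2(s+2)$ about $Rw$, we have $\lambda_1=O(1)$, $\lambda_2=\sqrt2R+O(1)$ and $P_1=uu^T+O(1/R)$. Using (3) and (4), we obtain at each point of this ball
$$\Phi_\rho'=I-uu^T+\phi'_\rho(\lambda_1)uu^T+O(1/R),\qquad\nabla t=\sqrt2u+O(1/R).\tag{15}$$
Both $H_0$ and $H_\rho$ equal $Rv+O(1)$ there, which proves (a).

It also follows that $\mu=R^\gamma(1+O(1/R))$ and $J^Th=R(g+O(1/R))$, where
$$g=A^Tv-(I-uu^T+\tau uu^T)v=cu+\xi w,\qquad\|g\|\le s+1.$$
Since $\|J\|\le s+1$ and $\gamma\ge1$, we get
$$\alpha d=-\frac{\Delta}{\sqrt2}\big(g+O(1/R)\big),\qquad\alpha D=\frac{R\Delta}{\sqrt2}\big(c^2+\xi^2+O(1/R)\big).\tag{16}$$
Together with (15) and $\Delta\le\sqrt2$, this proves (b).

By (15), the map $y\mapsto\Phi_\rho(y)-(I-uu^T)y-\phi_\rho(t(y))u/\sqrt2$ has derivative $O(1/R)$. Put $\chi=H_\rho(x+\alpha d)-H_\rho(x)$. By (b), (16) and $|\phi_\rho'|<1$,
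$$\sqrt2\,v^T\chi=-\Delta(\delta c+\xi^2)+\eta\big(\phi_\rho(t-c\Delta)-\phi_\rho(t)\big)+O(\Delta/R).$$
Since $\chi=O(\Delta)$, the change in $\Psi_\rho$ equals $Rv^T\chi+O(\Delta)$. Using $\delta c=c^2-\eta\tau c$ and (16), we conclude that
$$\Psi_\rho(x+\alpha d)-\Psi_\rho(x)+\sigma\alpha D=\frac{R\Delta}{\sqrt2}\big(E(\Delta)+O(1/R)\big).$$
The monotonicity of $E$ follows from the convexity of $\phi_\rho$. □

The test becomes simpler when $\rho$ is much smaller than $|t|$. Define
$$c_\pm=\eta\pm\delta,\qquad\ell_\pm=c_\pm-\frac{(1-\sigma)(c_\pm^2+\xi^2)}{2\eta}.$$

**Lemma 4.2.** *Let $\varepsilon>0$, and let $\varsigma$ be a sign with $\ell_\varsigma>0$. For large $R$, suppose that $t$ has sign $\varsigma$ and $\rho\le|t|/R$. Then (8) holds if $|t|/\Delta\ge\ell_\varsigma+\varepsilon$ and fails if $|t|/\Delta\le\ell_\varsigma-\varepsilon$. Moreover,*
$$|t(x+\alpha d)-(t-\varsigma c_\varsigma\Delta)|\le\varepsilon\Delta.$$

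*Proof.* By (3), $\tau=\varsigma+O(1/R)$, so $c=\varsigma c_\varsigma+O(1/R)$. The last claim then follows from Lemma 4.1(b).

Note that $c_\varsigma>\ell_\varsigma>0$. If $|t|/\Delta\le c_\varsigma$, then $\rho/\Delta=O(1/R)$. Replacing $\phi_\rho$ by $|\cdot|$ therefore gives
$$E(\Delta)=2\eta\,(\ell_\varsigma-|t|/\Delta)+O(1/R).$$
For smaller $\Delta$, monotonicity gives $E(\Delta)\le2\eta(\ell_\varsigma-c_\varsigma)+O(1/R)$. Now apply Lemma 4.1(c). □

We say that the trial step $\alpha=\beta^m$ has *level* $m$, and we write $\Delta_m=\sqrt2R^{1-\gamma}\beta^m$. The first example realizes the case of equality in (14) and shows that $s^*(\sigma)$ cannot be lowered.

**Theorem 4.3.** *Let $1<s<s^*(\sigma)$ and $0<\beta<(\sigma-\omega(s))/(1-\omega(s))$. There is a SOCAVE with all singular values equal to $s$ such that, for every sufficiently small $\rho_0$, Algorithm 3.1 with rule (9) converges to a non-solution from some starting point.*

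*Proof.* Take
$$L=\min\{s^2-1,s+1\},\qquad\eta=\min\{s/2,1\},\qquad\delta=(L-1)\eta,\qquad\xi=L\zeta.$$
In both cases $s\le2$ and $s\ge2$, substitution gives $\delta^2+(\zeta+\xi)^2=s^2$ and $2\eta^2/L=1-\omega(s)$. Also $c_+=L\eta$ and $c_+^2+\xi^2=L^2$. Hence
$$\frac{\ell_+}{c_+}=\frac{\sigma-\omega(s)}{1-\omega(s)}>\beta.$$
We can therefore choose $\nu>0$, then an integer $j\ge1$, and then $\varepsilon>0$, so that
$$\beta(c_++\nu)\le\ell_+-\varepsilon,\qquad\ell_++\varepsilon\le c_+,\qquad[\beta^jc_+,\beta^j(c_++\nu)]\subseteq[\varepsilon,\nu-\varepsilon].\tag{17}$$
Take $M=1$ and fix $R$ as in Lemmas 4.1 and 4.2. For a large integer $m_0\ge j$, put
$$m_k=m_0+jk,\qquad W_k=[c_+\Delta_{m_k},(c_++\nu)\Delta_{m_k}].$$
Let $\rho_0\le c_+\Delta_{m_0}/R$ and $\rho_{k+1}=\beta^{m_k}\rho_k$. Then $\rho_k\le c_+\Delta_{m_k}/R$ for all $k$.

For $\theta\in W_0$, let $X^0(\theta)=Rw+\theta u/\sqrt2$, so that $t(X^0(\theta))=\theta$. Obtain $X^{k+1}(\theta)$ from $X^k(\theta)$ by a step of prescribed level $m_k$ in the direction (6) with parameter $\rho_k$. These points depend continuously on $\theta$. By Lemma 4.1(b), they stay in $\mathcal B$ and converge, provided $m_0$ is large.

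We now use the interval covering argument familiar from [7]. Suppose that $t\circ X^k$ maps a compact interval $I_k$ onto $W_k$, as is true for $I_0=W_0$. By Lemma 4.2, the image of $I_k$ under $t\circ X^{k+1}$ contains $[\varepsilon\Delta_{m_k},(\nu-\varepsilon)\Delta_{m_k}]$, and hence contains $W_{k+1}$. So some compact interval $I_{k+1}\subseteq I_k$ is mapped onto $W_{k+1}$.

Choose $\theta\in\bigcap I_k$. Then $t(X^k(\theta))\in W_k$ for all $k$. By (17) and Lemma 4.2, the line search at $X^k(\theta)$ rejects all levels below $m_k$ and accepts $m_k$. Thus $(X^k(\theta),\rho_k)$ is a run of the algorithm with rule (9). Its limit lies in $\mathcal B$ and is not a solution. □

In a smaller range of $s$, failure does not need special starting points.

**Theorem 4.4.** *Let $\beta\in(0,1)$ and*
$$1<s^2<\frac2{(1-\sigma)(1+\beta)}.$$
*There are a SOCAVE with all singular values equal to $s$, an open ball $U$ and a number $R>0$ with the following property. Algorithm 3.1 with rule (9) converges to a non-solution whenever $x^0\in U$ and $0<\rho_0\le|\lambda_1(x^0)|/R$.*

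*Proof.* First take $\delta=0$ and $\xi=s-\zeta$. Then $c_\pm=\eta$, and $\ell_\pm$ have a common value $\ell$. As $\zeta$ increases from $1/s$ to $1$, the ratio $\ell/\eta$ moves continuously from
$$1-\tfrac12(1-\sigma)s^2>\frac\beta{1+\beta}$$
to $-\infty$. Fix $\zeta$ with $\beta/(1+\beta)<\ell/\eta<\beta$, that is, $\ell/\beta<\eta$ and $\beta(\eta-\ell)<\ell$.

Now take a small $\delta>0$ and put $\xi=\sqrt{s^2-\delta^2}-\zeta$ and $\varepsilon=\delta/2$. By continuity, for both signs $\varsigma$, we have $\ell_\varsigma>\varepsilon$ and
$$\frac{\ell_\varsigma+\varepsilon}\beta\le c_\varsigma-2\varepsilon,\qquad\beta(c_\varsigma-\ell_\varsigma+2\varepsilon)\le\ell_{-\varsigma}-\varepsilon.\tag{18}$$
Take $M=1$ and fix $R$ as in Lemmas 4.1 and 4.2. Let $U$ be a small ball about $Rw$, and let $m_k$ be the level accepted in iteration $k$. If $U$ is small enough, then $\rho_0\le\varepsilon\Delta_0/R$, and Lemma 4.2 gives $m_0\ge1$.

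Consider an iteration with $x^k\in\mathcal B$, $\rho_k\le|t_k|/R$ and $m_k\ge1$. Let $\varsigma$ be the sign of $t_k$, and put $r_k=|t_k|/\Delta_{m_k}$. Level $m_k$ is accepted and level $m_k-1$ is rejected, so
$$\ell_\varsigma-\varepsilon<r_k<(\ell_\varsigma+\varepsilon)/\beta.\tag{19}$$
Lemma 4.2 and (18) then give
$$\varepsilon\Delta_{m_k}\le-\varsigma t_{k+1}\le(\ell_{-\varsigma}-\varepsilon)\Delta_{m_k-1}.$$
The left inequality shows that the sign changes and that
$$\rho_{k+1}\le\beta^{m_k}\rho_0\le\varepsilon\Delta_{m_k}/R\le|t_{k+1}|/R.$$
The right inequality shows that $m_{k+1}\ge m_k$, provided $x^{k+1}\in\mathcal B$. So, while the iterates stay in $\mathcal B$, the signs alternate and the levels do not decrease.

Each level is used a bounded number of times. Indeed, if $t_k>0$ and $m_k=m_{k+1}=m_{k+2}$, then
$$r_{k+2}\le r_k-c_++c_-+2\varepsilon=r_k-\delta.$$
Since $0<r_k<c_+$, no level is used more than $N=2c_+/\delta+3$ times.

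The steps starting in $\mathcal B$, up to a first exit, therefore have total length at most $(s+2)N\Delta_{m_0}/(1-\beta)$. By (19), this is at most a constant times $|t_0|$. For small $U$, the iterates cannot leave $\mathcal B$, and they converge to a point of $\mathcal B$. □

The last example is the converse of Theorem 3.4. Here $|t_k|$ may stay comparable to $\rho_k$, so the smoothing cannot be neglected.

**Theorem 4.5.** *There are a matrix $A$ with $s>1$ and a number $\beta_0<1$ with the following property. For every positive nonincreasing sequence $\{\rho_k\}$ with $S=\sum\rho_k<\infty$, there are a vector $b$ and a nonempty open set of starting points from which Algorithm 3.1, with this sequence and any $\beta\in[\beta_0,1)$, converges to a non-solution.*

*Proof.* **Step 1: the matrix.** For $T\in[\frac12,1)$, take
$$s^2=1+\frac{\sigma T}{1-\sigma},\qquad\delta=0,\qquad\zeta=1/s,\qquad\xi=s-1/s.$$
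Then $(1-\sigma)\xi^2=\sigma T\eta^2$. For $t\ne0$, put $z=|t|/\rho$, and describe a trial step by the number $y>-1$ with $t-c\Delta=-yt$. Thus $1+y=\eta\phi_1'(z)\Delta/|t|$, and $E(\Delta)=\eta^2G(y,z)$, where
$$G(y,z)=\phi_1'(z)\,\frac{\phi_1(yz)-\phi_1(z)}{(1+y)z}+\sigma\big(\phi_1'(z)^2-T\big).$$
For fixed $y>0$, uniformly in $T$,
$$\lim_{z\to\infty}G(y,z)=\frac{y-1}{y+1}+\sigma(1-T),\qquad\text{where }0<\sigma(1-T)\le\tfrac14.$$
Hence there is $Z_1>0$, independent of $T$, such that
$$\phi_1'(z)\ge\tfrac34,\qquad G(\tfrac12,z)\le-\tfrac1{24},\qquad G(2,z)\ge\tfrac16\qquad(z\ge Z_1).$$

Fix $T$ with $\phi_1'(3Z_1)^2<T<1$, and fix a corresponding matrix $A$. Then $G(1,\cdot)$ is negative on $[Z_1,3Z_1]$ and has a positive limit at infinity. Choose $\nu\in(0,\frac1{12}]$ and $Z_2\ge Z_1$ with
$$\max_{Z_1\le z\le3Z_1}G(1+2\nu,z)<0<\inf_{z\ge Z_2}G(1-2\nu,z),$$
and put $\beta_0=1-\nu/3$. For any fixed $M$, large $R$ and $z\ge Z_1$, Lemma 4.1(c) gives:

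(i) a trial step is accepted if $y\le\frac12$, and also if $y\le1+2\nu$ and $z\le3Z_1$;

(ii) it is rejected if $y\ge2$, and also if $y\ge1-2\nu$ and $z\ge Z_2$.

Put $t_*=\eta\Delta_0/8$ and $K=\lceil3Z_2S/t_*\rceil$. Since $\rho_k\le S/(k+1)$, we have $3Z_2\rho_K<t_*$. In Steps 2 and 3 we work inside $\mathcal B$. Step 4 shows that $M$ can be chosen in advance to justify this.

**Step 2: the iterations $k\ge K$.** We claim that the condition
$$Z_1\rho_k\le|t_k|\le2t_*\tag{20}$$
passes from $k$ to $k+1$. Under (20), the unit step has $y\ge2$ and is rejected. Each backtracking multiplies $1+y$ by $\beta$. Consequently, if all trial steps with $y\le\bar y$ are acceptable, where $\bar y\le2$, the accepted step has
$$y>\beta(1+\bar y)-1\ge\bar y-\nu.$$
It also has $y<2$, so $\Delta\le4|t_k|/\eta$. By Lemma 4.1(b), $|t_{k+1}+yt_k|\le\nu|t_k|$ for large $R$. Now (i) and (ii) give
$$\tfrac13\le\frac{|t_{k+1}|}{|t_k|}\le3,\qquad\frac{|t_{k+1}|}{|t_k|}\ge1\ \text{ if }z\le3Z_1,\qquad\frac{|t_{k+1}|}{|t_k|}\le1-\nu\ \text{ if }z\ge Z_2.$$
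Therefore
$$Z_1\rho_{k+1}\le Z_1\rho_k\le|t_{k+1}|\le\max\{(1-\nu)|t_k|,\ 3Z_2\rho_k\}\le2t_*,$$
which proves the claim. If (20) holds at $k=K$, summation also yields
$$\sum_{k\ge K}|t_k|\le\frac{2t_*+3Z_2S}\nu.\tag{21}$$

**Step 3: the iterations $k<K$.** Put $x^K=Rw+t_*u/\sqrt2$, so that $t_K=t_*$ and (20) holds strictly. We construct $x^{K-1},\dots,x^0$ backwards, with $t_k\ge(K-k+1)t_*$. Suppose that $x^{k+1}$ is given. Since $(K-k)(k+1)\ge K$,
$$t_{k+1}\ge(K-k)t_*\ge\frac{Kt_*}{k+1}\ge3Z_2\rho_k>Z_1\rho_k.$$
The function $\lambda_1$ is concave, so the set
$$\mathcal C=\{x:\|x-x^{k+1}\|\le(s+2)\Delta_0,\ t(x)\ge t_{k+1}\}$$
is compact and convex. Let $d(x)$ be the direction (6) at $x$ with parameter $\rho_k$. On $\mathcal C$ we have $c\ge3\eta/4$. By Lemma 4.1(b), the continuous map $x\mapsto x^{k+1}-d(x)$ therefore sends $\mathcal C$ into $\mathcal C\cap\{t\ge t_{k+1}+t_*\}$.

Brouwer's theorem gives a fixed point $x^k$. It satisfies $x^{k+1}=x^k+d(x^k)$ and $t_k\ge t_{k+1}+t_*$. Since $t_k-c\Delta_0=t_{k+1}+O(\Delta_0/R)>0$, the unit step at $x^k$ has $y<0$ and is accepted by (i). Thus the algorithm started at $x^0$ reaches $x^K$.

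The inequalities $z>Z_1$ and $y<0$ for $k<K$, and (20) for $k=K$, are strict. They persist for all starting points near $x^0$.

**Step 4: the radius.** By Lemma 4.1(b) and (21), the path has length at most
$$(s+2)\Big(K\Delta_0+\frac{4(2t_*+3Z_2S)}{\eta\nu}\Big).$$
Since $t_*\le1$ and $K\Delta_0\le24Z_2S/\eta+2$, this is bounded by a number $M_0$ independent of $R$ and $M$. Choose first $M=\max\{M_0+2,\rho_0\}$ and then $R$. By induction, all points and sets used above lie in $\mathcal B$. The iterates converge to a point of $\mathcal B$, which is not a solution. □

We close with some observations on the scope of these results.

- For $s>\sqrt2$, any Armijo constant below $\omega(s)$ makes rule (9) safe. For $1<s\le\sqrt2$, no Armijo constant does so for all matrices, even if a null set of starting points is ignored. This follows from Theorem 4.4 with $\beta<\sigma/(1-\sigma)$.
- For the values $\beta=0.5$ and $\sigma=0.2$ used in [11], rule (9) always converges if $s>\sqrt{8/3}\approx1.633$. With small $\rho_0$, it can fail on an open set if $1<s<\sqrt{5/3}\approx1.291$. Our examples have specially chosen large right-hand sides, so they do not conflict with the experiments reported there.
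- The cone $\mathcal K^2$ is a rotated orthant, so the examples also apply to the standard AVE with componentwise smoothing.
- We have not decided the borderline case $s=s^*(\sigma)$, nor found the exact threshold for a single fixed $\beta$.
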